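# The Exact Euclidean Distortion of the Spectral Ratio, and Optimal Embeddings for Metric Similarity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric similarity analysis (MSA) compares two neural networks by averaging the spectral ratio of their pullback metrics over an $m$-dimensional input manifold. Cayco-Gajic and Pellegrino proved that the spectral ratio and MSA are pseudodistances. However, multidimensional scaling and kernel methods need an inner product, which the triangle inequality does not supply. Here we determine how far these distances are from having one. We show that *i)* the least distortion with which the spectral ratio embeds in Hilbert space is exactly $C_m=\sqrt{2\lfloor m^2/4\rfloor/m}$ for every $m\ge2$, so that it is a Euclidean distance when $m=2$; *ii)* MSA embeds in $L^1$ with distortion at most $C_m$, which is optimal on every input manifold up to an additive $O(m^{-1/2})$; and *iii)* for $m\ge3$, no nonconstant continuous function of either distance is a positive definite kernel. The upper bounds are attained by a closed-form distance with all the invariances of the spectral ratio.

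## 1 Introduction

Studies of neural representations often involve whole populations of networks, which differ in seed, architecture or training regime. One computes their pairwise distances, and then clusters or visualises the resulting matrix [2]. How faithfully this can be done depends on the geometry of the distance.

Cayco-Gajic and Pellegrino [1] proposed metric similarity analysis (MSA) to compare the intrinsic geometries of representations. It is built on the spectral ratio (SR), a function of the two extreme generalised eigenvalues of a pair of symmetric positive definite (SPD) matrices. Their main theorems state that the SR and MSA are pseudodistances. They then apply multidimensional scaling (MDS) to matrices of MSA values.

Yet MDS asks for more than a pseudodistance. The triangle inequality guarantees that $N$ points embed in Hilbert space or in $L^1$ with distortion $O(\log N)$, and for general metrics this order cannot be improved [3, 4]. The theorems of [1] therefore leave open whether a large population of networks has any faithful Euclidean picture.

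To settle this, **we strengthen the pseudodistance theorems to embedding theorems with sharp constants**. The constants depend only on the dimension $m$ of the input manifold, and not on the number, width or conditioning of the networks.

The theoretical results are:

1. ***An exact distortion.*** The Euclidean distortion of the SR equals $C_m$. For example, $C_2=1$, $C_3=2/\sqrt3$ and $C_4=\sqrt2$.
2. ***An asymptotically optimal embedding of MSA.*** The $L^1$ distortion of MSA is at most $C_m$ and equals $\sqrt{m/2}+O(m^{-1/2})$. The same holds for approximation by squared Euclidean distances.
3. ***A threshold at dimension three.*** For $m\ge3$, no continuous reparametrisation turns the SR or MSA into a nonconstant kernel.

They bear on the three settings studied in [1]:

- ***Deep networks with two-dimensional inputs.*** The MSA similarity is a positive definite kernel, and MDS is exact.
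- ***Dynamical systems.*** On three-dimensional input–time manifolds exactness can fail. It is restored by changing each distance by a factor of at most $1.155$.
- ***Statistical manifolds.*** The embeddings apply unchanged to Fisher–Rao metrics.

### Related work

**Distances between representations.** Williams et al. [2] argued for representational distances that satisfy the triangle inequality. Xiong et al. [5] recently stressed the further benefits of an inner product, including exact MDS, for the extrinsic centred kernel distance. The SR is a bounded transform of Hilbert's projective metric [1, 6], and Yavari and Zamani Esfahlani [7] note that it ignores the interior of the spectrum. We know of no earlier distortion bound specific to the SR or MSA.

**Kernels on SPD matrices and hyperbolic space.** Up to scale, $2\times2$ SPD matrices form a hyperbolic plane with distance $r$, and the SR is $1-e^{-r}$. It is classical that $r$ has negative type [8] and embeds in $L^1$ [9]. It follows that $e^{-r}$ is positive definite [10] and that $1-e^{-r}$ embeds in $L^1$ [11]. For $m=2$, our kernel and $L^1$ statements could thus be deduced from known results. The statement that $1-e^{-r}$ is itself Euclidean is stronger. We prove it by a spherical expansion, a standard way to certify invariant kernels [12]. For $m\ge3$ we start from the Bhattacharyya affinity of Gaussians [13, 14] and apply a metric transform of the kind studied by Schoenberg [15]. The new point is that this construction can be tuned to meet the infinitesimal lower bound exactly, on the whole cone.

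**Obstructions to embedding.** Our reduction to a normed space uses averaging, as in Aharoni, Maurey and Mityagin [16], and the link between stable laws and $L^p$ [17]. The lower bound for negative type adapts Meckes's use of Stein's method on the orthogonal group [18]. The threshold at dimension three is a curved analogue of theorems of Misiewicz [19] and Zastavnyi [20] on norm-dependent positive definite functions. We borrow from that line of work the idea of exploiting a direction in which the distance is locally constant.

## 2 Theoretical framework

We first recall the SR and MSA and define distortion. We then introduce an explicit Euclidean distance and state the theorems, for matrices and then for networks. All proofs are in the appendix.

**Neural network model.** Let $\mathcal M$ be a smooth Riemannian manifold of dimension $m\ge2$ and finite volume, with normalised volume measure $\mu$. Let $\psi:\mathcal M\to\mathbb R^{n_{\rm in}}$ be a smooth embedding. For a $C^1$ map $\varphi:\mathbb R^{n_{\rm in}}\to\mathbb R^n$, the pullback metric in local coordinates is $G^\varphi(p)=J(p)^\top J(p)$, where $J$ is the Jacobian of $\varphi\circ\psi$.

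We call $\varphi$ a *network* if $G^\varphi(p)$ is positive definite for $\mu$-almost every $p$. The width $n$ is arbitrary. The results are the same if positive definiteness is required at every point (Remark A8).

**The spectral ratio and MSA.** Write $\mathcal P_m$ for the cone of $m\times m$ SPD matrices. For $G,G'\in\mathcal P_m$, let $\lambda_1\ge\dots\ge\lambda_m>0$ be the eigenvalues of $G\mathbf v=\lambda G'\mathbf v$, and let $h(G,G')=\log(\lambda_1/\lambda_m)$. Following [1], set
$$
d_{\rm SR}(G,G')=1-\sqrt{\lambda_m/\lambda_1}=1-e^{-h/2},\qquad
d_{\rm MSA}(\varphi,\varphi')=\int_{\mathcal M}d_{\rm SR}\big(G^\varphi(p),G^{\varphi'}(p)\big)\,d\mu(p).
$$
We also consider the root-mean-square version $d_{\rm MSA,2}=\big(\int d_{\rm SR}^2\,d\mu\big)^{1/2}$.

**Distortion.** A function $\rho:X\times X\to[0,\infty)$ is *Euclidean* if $\rho(x,y)=\|\Phi(x)-\Phi(y)\|$ for some map $\Phi$ into a Hilbert space. It is an *$L^1$ distance* if the same holds for a map into an $L^1$ space. It has *negative type* if $\sqrt\rho$ is Euclidean. We do not require $\Phi$ to be injective. Each of these three properties implies the next [11]. A kernel is *positive definite* if all its finite Gram matrices are positive semidefinite.

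**Definition 2.1** (Distortion). For a pseudodistance $d$, let $c_2(d)$ be the infimum of all $D$ such that $d\le\rho\le Dd$ for some Euclidean $\rho$. Define $c_1(d)$ and $c_{\rm neg}(d)$ in the same way, using $L^1$ distances and functions of negative type. Thus $c_{\rm neg}\le c_1\le c_2$.

**A Euclidean counterpart of the spectral ratio.** Put
$$
C_m=\sqrt{\frac{2\lfloor m^2/4\rfloor}{m}}=
\begin{cases}\sqrt{m/2}, & m\text{ even},\\[2pt] \sqrt{(m-1/m)/2}, & m\text{ odd}.\end{cases}
$$

**Definition 2.2** (The distance $\delta$). For $m=2$, let $\delta=d_{\rm SR}$. For $m\ge3$, write $\hat G=G/(\det G)^{1/m}$ and let
$$
\beta(G,G')=\det\Big(\frac{\hat G+\hat G'}2\Big)^{-1/2},\qquad
\delta(G,G')=1-\exp\Big(-\frac{\sqrt{8\,(1-\beta(G,G'))}}{C_m}\Big).
$$

Like the SR, $\delta$ takes values in $[0,1)$ and depends only on ratios of generalised eigenvalues. It is therefore invariant under rescaling either argument and under a common change of coordinates.

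**Theorem 2.3** (The Euclidean distortion of the spectral ratio is $C_m$). *For every $m\ge2$, the function $\delta$ is Euclidean, $1-\delta$ is a positive definite kernel, and*
$$
\delta\le d_{\rm SR}\le C_m\,\delta\qquad\text{on }\mathcal P_m\times\mathcal P_m .
$$
*No Euclidean distance does better, so $c_2(d_{\rm SR})=C_m$.* [Proof: A1.2, A1.3, A2.2]

The case $m=2$ already contains the pseudodistance theorems of [1] in every dimension. Indeed, $\lambda_1$ and $\lambda_m$ are the extreme values of $\mathbf v^\top G\mathbf v/\mathbf v^\top G'\mathbf v$, so
$$
d_{\rm SR}(G,G')=\max_{\Pi}\,d_{\rm SR}(G|_\Pi,G'|_\Pi),
$$
where $\Pi$ ranges over the two-dimensional subspaces of $\mathbb R^m$. A maximum of Euclidean distances is a pseudodistance, and so is an average of pseudodistances.

**Embedding MSA.** Define $\delta_{\rm MSA}(\varphi,\varphi')=\int\delta(G^\varphi,G^{\varphi'})\,d\mu$. It has the coordinate, rotation and conformal invariances of MSA.

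**Theorem 2.4** (Optimal embeddings of MSA). *On every input manifold of dimension $m\ge2$, the following hold on the set of all networks.*

*i) $\delta_{\rm MSA}$ is an $L^1$ distance, $1-\delta_{\rm MSA}$ is a positive definite kernel, and*
$$
\delta_{\rm MSA}\le d_{\rm MSA}\le C_m\,\delta_{\rm MSA}.
$$

*ii) If $k=\lfloor m/2\rfloor\ge3$, then*
$$
\frac{k-3}{\sqrt{k-1}}\le c_{\rm neg}(d_{\rm MSA})\le c_1(d_{\rm MSA})\le C_m .
$$
*In particular, both distortions equal $\sqrt{m/2}+O(m^{-1/2})$.*

*iii) $c_2(d_{\rm MSA,2})=C_m$, whereas $c_2(d_{\rm MSA})=\infty$.* [Proof: A3]

Part *iii)* explains why $L^1$ is the appropriate target for MSA itself. Part *i)* extends the triangle inequality to any number of networks. Suppose that nonnegative weights satisfy $\sum a_{ij}|x_i-x_j|\le\sum b_{ij}|x_i-x_j|$ for all real $x_1,\dots,x_N$. By integration, $\delta_{\rm MSA}$ satisfies the same inequality, and hence
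$$
\sum_{i,j}a_{ij}\,d_{\rm MSA}(\varphi^i,\varphi^j)\le C_m\sum_{i,j}b_{ij}\,d_{\rm MSA}(\varphi^i,\varphi^j).
$$
For general pseudodistances the best such factor grows like $\log N$ [4]. Here it is independent of $N$, and on surfaces it is $1$.

**Reparametrisations.** For $m\ge3$, the distance $\delta$ uses the whole generalised spectrum. One might hope to obtain a kernel from the SR alone, by taking a power or an exponential. This is impossible.

**Theorem 2.5** (No kernel from the spectral ratio above dimension two). *Let $m\ge3$, and let $d$ be $d_{\rm SR}$ on $\mathcal P_m$ or $d_{\rm MSA}$ on any $m$-dimensional input manifold. Let $F:[0,1)\to\mathbb R$ be continuous. If $F\circ d$ has negative type, then $F\equiv0$. If $F\circ d$ is a positive definite kernel, then $F$ is constant. In particular, $c_{\rm neg}(d)>1$.* [Proof: A2.4, A3]

**Table 1. Guarantees by input dimension.**

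| | $m=2$ | $m=3$ | $m\to\infty$ |
|---|---|---|---|
| Pseudodistance [1] | ✓ | ✓ | ✓ |
| Euclidean distortion of $d_{\rm SR}$ and $d_{\rm MSA,2}$ | $1$ | $2/\sqrt3$ | exactly $C_m$ |
| $L^1$ distortion of $d_{\rm MSA}$ | $1$ | in $(1,2/\sqrt3]$ | $\sqrt{m/2}+O(m^{-1/2})$ |
| Some nonconstant continuous $F(d_{\rm MSA})$ is a kernel | ✓ | ✗ | ✗ |

## 3 Applications

We now describe what the theorems imply for the analyses in [1]. The upper bounds hold pointwise on $\mathcal M$. They therefore remain valid when $\mu$ is replaced by a Monte Carlo sample or by a cubature rule with nonnegative weights, provided the same nodes are used for every pair of networks.

### 3.1 Deep networks with two-dimensional inputs

The rich and lazy networks of [1] have $m=2$. Let $S$ be the matrix of similarities $1-d_{\rm MSA}$ between $N$ such networks. By Theorem 2.4, $S$ is positive semidefinite, and so is its doubly centred version. MDS therefore meets no negative eigenvalues. Its full set of coordinates satisfies $\|x_i-x_j\|^2=2\,d_{\rm MSA}(\varphi^i,\varphi^j)$ exactly.

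### 3.2 Dynamical systems

To compare recurrent and state-space models, [1] adjoins time to a torus of inputs, so that $m=3$. By Theorem 2.5, on such a manifold there are finite families of networks whose doubly centred similarity matrix has a negative eigenvalue. We make no claim about the particular models trained in [1]. Replacing $d_{\rm MSA}$ by $\delta_{\rm MSA}$ excludes negative eigenvalues for every family, and multiplies each distance by a number between $\sqrt3/2$ and $1$.

### 3.3 Statistical manifolds

The proof of Theorem 2.4 *i)* applies to arbitrary measurable fields of SPD matrices, and so to nondegenerate Fisher–Rao metrics. In particular, the conclusions of Section 3.1 hold for two-parameter statistical manifolds, such as the manifold of text prompts in [1].

## 4 Discussion

**Summary.** The SR is a Euclidean distance in dimension two, and in general its Euclidean distortion is exactly $C_m$. The same constant controls MSA in $L^1$. The lower bound comes from arbitrarily small neighbourhoods of one matrix, so the global geometry of the cone adds no further distortion.

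**Limitations.** For fixed $m\ge3$ we do not determine the exact values of $c_1(d_{\rm MSA})$ and $c_{\rm neg}(d_{\rm MSA})$. They lie in $(1,C_m]$, and the gap between our bounds tends to zero as $m$ grows. The lower bounds concern the worst case, and a given population of trained networks may embed better.

**Future work.** It would be useful to know how many networks are needed to approach the worst-case distortion. A related question is the size of the smallest family that violates negative type when $m=3$.

# Appendix

## A1 Embedding the spectral ratio

### A1.1 Standard facts

We use the following classical results.

**(F1)** (Schoenberg [15].) A symmetric function $K$ with zero diagonal has negative type if and only if $\sum c_ic_jK(x_i,x_j)\le0$ for all finite families with $\sum c_i=0$. In that case $e^{-\tau K}$ is positive definite for all $\tau>0$. In particular, negative type is preserved by convex combinations and pointwise limits.

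**(F2)** If $\kappa$ is a real positive definite kernel with constant diagonal $a$, then $a-\kappa$ has negative type. Indeed, a feature map satisfies $\|\Phi(x)-\Phi(y)\|^2=2(a-\kappa(x,y))$.

**(F3)** (Lévy; see [21, Ch. 2].) Suppose that $e^{-\Theta}$ is a characteristic function on a finite-dimensional Euclidean space, and that $\Theta(sX)=|s|^p\Theta(X)$ for all real $s$. If $p=2$, then $\Theta$ is a quadratic form. If $p=1$, then $\Theta(X)=\int|\langle X,Y\rangle|\,d\nu(Y)$ for a finite positive measure $\nu$ on the unit sphere.

Since $(1-e^{-s})^2=1-(2e^{-s}-e^{-2s})$, fact (F2) gives the following criterion for a nonnegative function $s(x,y)$ with zero diagonal:
$$
2e^{-s}-e^{-2s}\text{ is positive definite}\quad\Longrightarrow\quad 1-e^{-s}\text{ is Euclidean}. \tag{A1}
$$

### A1.2 Dimension two

Let $\mathbb H=\{A\in\mathcal P_2:\det A=1\}$. The generalised eigenvalues of $A,B\in\mathbb H$ are $e^{\pm r}$, where $r=r(A,B)\ge0$ is the distance in this model of the hyperbolic plane of curvature $-1$. Hence $d_{\rm SR}=1-e^{-r}$. By scale invariance it suffices to work on $\mathbb H$.

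The kernels in the next lemma are the spherical functions of hyperbolic $3$-space. We include the standard proof of their positivity.

**Lemma A1.** *For $\omega>0$, the kernel $\phi_\omega(r)=\dfrac{\sin\omega r}{\omega\sinh r}$, with $\phi_\omega(0)=1$, is positive definite on $\mathbb H$.*

*Proof.* Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb C^2=\mathbb R^4$. Let $F$ be continuous on $\mathbb C^2\setminus\{0\}$ and positively homogeneous of degree $-4$. Then
$$
\int F(Tv)\,d\sigma(v)=\int F(v)\,d\sigma(v)\qquad\text{for all }T\in SL_2(\mathbb R).
$$
For $F>0$ this holds because $\int F\,d\sigma$ is a fixed multiple of the volume of $\{F\ge1\}$, and $T$ preserves volume in $\mathbb R^4$. The general case follows by linearity.

Put $f_A(v)=(v^*Av)^{-1+i\omega}$. The product $f_A\overline{f_B}$ is homogeneous of degree $-4$. Choose $T\in SL_2(\mathbb R)$ with $T^\top BT=I$ and $T^\top AT=\operatorname{diag}(e^r,e^{-r})$. Under $\sigma$, the variable $|v_1|^2$ is uniform on $[0,1]$. So for $r>0$,
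$$
\langle f_A,f_B\rangle_{L^2(\sigma)}=\frac1{2\sinh r}\int_{e^{-r}}^{e^r}y^{-1+i\omega}\,dy=\phi_\omega(r).
$$
For $r=0$ the inner product is $1$. ∎

*Proof of Theorem 2.3 for $m=2$.* Let $w_a(\omega)=a^2/(a^2+\omega^2)$. Integrating the identity $\frac1\pi\int_0^\infty w_a(\omega)\cos(\omega y)\,d\omega=\frac a2e^{-ay}$ over $y\in[0,r]$ gives
$$
\frac1\pi\int_0^\infty\phi_\omega(r)\,w_a(\omega)\,d\omega=\frac{1-e^{-ar}}{2\sinh r}.
$$
For $a=2$ the right side is $e^{-r}$. By Lemma A1, $1-d_{\rm SR}$ is positive definite. Combining $a=1,2,3$, we also obtain
$$
\frac1\pi\int_0^\infty\phi_\omega(r)\,(w_1+2w_2-w_3)(\omega)\,d\omega
=\frac{(2-e^{-r})(1-e^{-2r})}{2\sinh r}=2e^{-r}-e^{-2r}.
$$
Both formulas extend to $r=0$ by continuity. The weight is positive:
$$
w_1+2w_2-w_3=\frac1{1+\omega^2}+\frac8{4+\omega^2}-\frac9{9+\omega^2}>0 .
$$
Thus $2e^{-r}-e^{-2r}$ is positive definite, and $d_{\rm SR}$ is Euclidean by (A1). ∎

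### A1.3 Higher dimensions

Let $m\ge3$. Write $C=C_m$, so that $C^2\ge4/3$. Write $\ell=\sqrt{8(1-\beta)}$, so that $\delta=1-e^{-\ell/C}$.

**Lemma A2.** *The function $\delta$ is Euclidean, and $1-\delta$ is positive definite.*

*Proof.* The functions $u_G(x)=\pi^{-m/4}e^{-x^\top\hat Gx/2}$ are unit vectors in $L^2(\mathbb R^m)$, and $\langle u_G,u_{G'}\rangle=\beta(G,G')$. Hence $\ell=2\|u_G-u_{G'}\|$ is Euclidean. Put $s=\ell/C$. By (F1), $e^{-\tau s^2}$ is positive definite for every $\tau>0$. Now use the subordination formula
$$
e^{-as}=\frac a{2\sqrt\pi}\int_0^\infty\tau^{-3/2}e^{-a^2/(4\tau)}e^{-\tau s^2}\,d\tau\qquad(a>0).
$$
It shows that $e^{-s}=1-\delta$ is positive definite. It also gives
$$
2e^{-s}-e^{-2s}=\frac1{\sqrt\pi}\int_0^\infty\tau^{-3/2}\big(e^{-1/(4\tau)}-e^{-1/\tau}\big)e^{-\tau s^2}\,d\tau .
$$
The weight is positive, so (A1) applies. ∎

**Lemma A3.** *With $h=h(G,G')$,*
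$$
\sqrt{8\big(1-\operatorname{sech}(h/4)\big)}\ \le\ \ell(G,G')\ \le\ Ch/2 .
$$

*Proof.* Let $e^{t_1}\ge\dots\ge e^{t_m}$ be the generalised eigenvalues of $(\hat G,\hat G')$. Then $\sum t_i=0$ and $t_1-t_m=h$, and
$$
\beta^{-2}=\prod_i\frac{1+e^{t_i}}2=\prod_i\cosh(t_i/2).
$$
Keeping only the two extreme factors,
$$
\beta^{-2}\ge\tfrac12\Big(\cosh\tfrac{t_1+t_m}2+\cosh\tfrac h2\Big)\ge\cosh^2(h/4).
$$
This is the lower bound.

For the upper bound, use $1-\beta\le-\log\beta$ and $\log\cosh y\le y^2/2$. They give
$$
\ell^2\le\frac12\sum_it_i^2=\frac1{2m}\sum_{i<j}(t_i-t_j)^2 .
$$
The last sum is a convex function on a cube of side $h$ containing $t$, so it is at most its largest value at a vertex. At a vertex it equals $j(m-j)h^2$ for some integer $j$. Therefore $\ell^2\le\lfloor m^2/4\rfloor h^2/(2m)=C^2h^2/4$. ∎

*Proof of the inequalities in Theorem 2.3 for $m\ge3$.* The upper bound in Lemma A3 gives $\delta\le1-e^{-h/2}=d_{\rm SR}$.

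To prove $d_{\rm SR}\le C\delta$, we may assume $h>0$. Put $x=h/4$ and $z=\sqrt{8(1-\operatorname{sech}x)}\in(0,\sqrt8)$. Then $\operatorname{sech}x=1-z^2/8$, so $\tanh x=\frac z2\sqrt{1-z^2/16}$. Using $(1-y)^{-1/2}\ge1+\frac y2+\frac{3y^2}8$ on $[0,1)$, we get
$$
\frac1{d_{\rm SR}}=\frac12+\frac12\coth x\ \ge\ \frac12+\frac1z+\frac z{32}+\frac{3z^3}{2048}.
$$
On the other hand, $\ell\ge z$ by Lemma A3, and $\coth y\le\frac1y+\frac y3$ for $y>0$. Since $C^2\ge4/3$,
$$
\frac1{C\delta}\le\frac1{2C}\Big(1+\coth\frac z{2C}\Big)\le\frac1{2C}+\frac1z+\frac z{12C^2}\le\frac{\sqrt3}4+\frac1z+\frac z{16}.
$$
On $z>0$, the function $\frac z{32}-\frac{3z^3}{2048}$ has maximum $\frac1{18}$, attained at $z=\frac83$. Subtracting the two displays therefore gives
$$
\frac1{d_{\rm SR}}-\frac1{C\delta}\ \ge\ \frac12-\frac{\sqrt3}4-\frac1{18}=\frac{16-9\sqrt3}{36}>0,
$$
because $256>243$. ∎

With Lemma A2 this shows $c_2(d_{\rm SR})\le C_m$. The reverse inequality is proved in A2.2.

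## A2 Lower bounds

### A2.1 Reduction to the tangent space

Let $V$ be the space of traceless symmetric $m\times m$ matrices. Write $\|X\|_{\rm sp}=\lambda_{\max}(X)-\lambda_{\min}(X)$ for the spread, which is a norm on $V$.

**Lemma A4.** *Let $p\in\{1,2\}$. Suppose that $K$ has negative type on $\mathcal P_m$ and that $d_{\rm SR}^p\le K\le D^pd_{\rm SR}^p$. Then there is a function $\Theta$ on $V$, of the form given in (F3), such that*
$$
\|X\|_{\rm sp}^p\le\Theta(X)\le D^p\|X\|_{\rm sp}^p\qquad(X\in V). \tag{A2}
$$

*Proof.* The generalised eigenvalues of $(e^{2\epsilon X},e^{2\epsilon Y})$ are the eigenvalues of
$$
e^{-\epsilon Y}e^{2\epsilon X}e^{-\epsilon Y}=I+2\epsilon(X-Y)+O(\epsilon^2).
$$
So $\epsilon^{-1}d_{\rm SR}(e^{2\epsilon X},e^{2\epsilon Y})\to\|X-Y\|_{\rm sp}$ as $\epsilon\downarrow0$.

Let $\mathcal K$ be the set of functions $K_0$ of negative type on $V$ with
$$
\|X-Y\|_{\rm sp}^p\le K_0(X,Y)\le D^p\|X-Y\|_{\rm sp}^p .
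$$
By (F1) and Tychonoff's theorem, $\mathcal K$ is convex and compact under pointwise convergence. It is nonempty, since it contains the limit of $j^pK(e^{2X/j},e^{2Y/j})$ along a free ultrafilter on the positive integers $j$.

The translations $K_0\mapsto K_0(\cdot+Z,\cdot+Z)$ are commuting continuous affine self-maps of $\mathcal K$. By the Markov–Kakutani theorem, their common fixed points form a nonempty compact convex set. This set is preserved by the commuting dilations $K_0\mapsto s^{-p}K_0(s\,\cdot,s\,\cdot)$, $s>0$. A second application gives an element fixed by both families.

That element has the form $\Theta(X-Y)$, where $\Theta$ is even, homogeneous of degree $p$, and satisfies (A2). By (F1), $e^{-\Theta}$ is a positive definite function. It is continuous at $0$ by (A2), and hence everywhere. By Bochner's theorem it is a characteristic function, so (F3) applies. ∎

### A2.2 Euclidean distortion

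*Proof of the lower bound in Theorem 2.3.* Suppose that $\rho$ is Euclidean and $d_{\rm SR}\le\rho\le Dd_{\rm SR}$. Lemma A4 with $K=\rho^2$ gives a quadratic form $\Theta$ satisfying (A2) with $p=2$.

Average $\Theta$ over the maps $X\mapsto UXU^\top$, $U\in O(m)$. This preserves (A2). The action of $O(m)$ on $V$ is irreducible, so the average equals $c\|X\|_F^2$ for a constant $c$.

Let $P$ be an orthogonal projection of rank $k=\lfloor m/2\rfloor$. The matrices
$$
X_1=\tfrac12\operatorname{diag}(1,-1,0,\dots,0),\qquad X_2=P-\tfrac kmI
$$
both have spread $1$. Their squared Frobenius norms are $1/2$ and $k(m-k)/m$. The first gives $c\ge2$, and the second then gives $D^2\ge2k(m-k)/m=C_m^2$. ∎

### A2.3 Negative type

The next proof follows the method of [18], with a test function suited to the first absolute moment.

**Lemma A5.** *Let $k\ge3$. Let $U$ be Haar distributed on $O(k)$, and let $u,v$ be independent uniform unit vectors in $\mathbb R^k$. For every real $k\times k$ matrix $A$,*
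$$
\mathbb E|\operatorname{tr}(AU)|\ \ge\ \frac{k-3}{\sqrt{k-1}}\ \mathbb E|\operatorname{tr}(Auv^\top)| .
$$

*Proof.* Normalise so that $\|A\|_F^2=k$, and put $b=\sqrt{2/\pi}$.

*The rank-one average.* A standard Gaussian vector $\gamma\in\mathbb R^k$ has $\operatorname{Var}\|\gamma\|\le1$, by the Gaussian Poincaré inequality. So $\mathbb E\|\gamma\|\ge\sqrt{k-1}$. Since $\mathbb E\|Au\|^2=1$,
$$
\mathbb E|v^\top Au|=\mathbb E|v_1|\;\mathbb E\|Au\|\le\frac b{\mathbb E\|\gamma\|}\le\frac b{\sqrt{k-1}}. \tag{A3}
$$

*Integration by parts.* Put $B=AU$, $W=\operatorname{tr}B$ and $Q=\operatorname{tr}(B^2)$. For $i<j$, let $E_{ij}=e_ie_j^\top-e_je_i^\top$, and let $\partial_{ij}$ be the derivative at $\tau=0$ along $U\mapsto Ue^{\tau E_{ij}}$. We have $\sum_{i<j}E_{ij}^2=-(k-1)I$ and $\partial_{ij}W=B_{ji}-B_{ij}$. Hence
$$
\sum_{i<j}\partial_{ij}^2W=-(k-1)W,\qquad\sum_{i<j}(\partial_{ij}W)^2=k-Q .
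$$
For $f\in C^1(\mathbb R)$, invariance of Haar measure gives $\mathbb E\,\partial_{ij}\big(f(W)\,\partial_{ij}W\big)=0$. Summing over $i<j$ and rearranging,
$$
\mathbb E\big[f'(W)-Wf(W)\big]=\frac{\mathbb E[(Q-1)f'(W)]}{k-1}. \tag{A4}
$$

*The size of $Q-1$.* The number $Q$ is the trace of $B\otimes B$ on symmetric tensors minus its trace on antisymmetric tensors. Let $\pi_0$ and $\pi_1$ be the representations of $O(k)$ on traceless symmetric and on antisymmetric tensors. Let $A_0$ and $A_1$ be the compressions of $A\otimes A$ to these spaces. The line spanned by the identity tensor contributes $\|A\|_F^2/k=1$, so
$$
Q-1=\operatorname{tr}\big(A_0\pi_0(U)\big)-\operatorname{tr}\big(A_1\pi_1(U)\big).
$$
The two representations are absolutely irreducible and inequivalent, and each has dimension at least $\binom k2$. By Schur orthogonality,
$$
\mathbb E(Q-1)^2=\frac{\|A_0\|_F^2}{\dim\pi_0}+\frac{\|A_1\|_F^2}{\dim\pi_1}\le\frac{\|A\otimes A\|_F^2}{\binom k2}=\frac{2k}{k-1}\le4 .
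$$

*The test function.* For $w\ge0$, let $R(w)=\int_0^\infty e^{-w\tau-\tau^2/2}\,d\tau$. Then $R(0)=1/b$, $R'=wR-1$ and $|R'|\le1$. Let $f$ be the odd function equal to $bR-1$ on $[0,\infty)$. It is $C^1$, with $|f'|\le b$ and $f'(w)-wf(w)=|w|-b$. So (A4) gives
$$
\mathbb E|W|\ge b-\frac{2b}{k-1}=b\,\frac{k-3}{k-1}.
$$
Comparing with (A3) proves the lemma. ∎

**Proposition A6.** *If $k=\lfloor m/2\rfloor\ge3$, then $c_{\rm neg}(d_{\rm SR})\ge(k-3)/\sqrt{k-1}$.*

*Proof.* Suppose that $K$ has negative type and $d_{\rm SR}\le K\le Dd_{\rm SR}$. Take $\Theta$ from Lemma A4 with $p=1$. For $B\in\mathbb R^{k\times k}$, let
$$
\iota(B)=\frac12\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}\in V,
$$
with a zero row and column appended if $m$ is odd. Then $\|\iota(B)\|_{\rm sp}=\|B\|_{\rm op}$.

By (F3), $\Theta(\iota(B))=\int|\operatorname{tr}(AB)|\,d\nu'(A)$ for a finite, compactly supported positive measure $\nu'$. Both $U$ and $uv^\top$ have operator norm $1$. By (A2), Fubini's theorem and Lemma A5,
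$$
D\ge\mathbb E\,\Theta(\iota(U))\ge\frac{k-3}{\sqrt{k-1}}\,\mathbb E\,\Theta(\iota(uv^\top))\ge\frac{k-3}{\sqrt{k-1}}.\qquad∎
$$

### A2.4 Reparametrisations

*Proof of Theorem 2.5 for $d_{\rm SR}$.* Suppose that $F\circ d_{\rm SR}$ has negative type, and put $f(y)=F(1-e^{-y/2})$. Then
$$
f(h(G,G'))=\|\Phi(G)-\Phi(G')\|^2
$$
for a map $\Phi$ into a Hilbert space. The function $f$ is continuous and nonnegative, with $f(0)=0$. In particular, $\Phi$ is continuous.

For $A\in\mathbb H$ and $t\in\mathbb R$, let $G(A,t)=\operatorname{diag}(A,e^t,I_{m-3})$. With $r=r(A,A')$, the generalised eigenvalues of $G(A,t)$ and $G(A',t')$ are $e^{r}$, $e^{-r}$, $e^{t-t'}$ and, if $m>3$, also $1$. Hence
$$
h\big(G(A,t),G(A',t')\big)=r+\max\{r,|t-t'|\}. \tag{A5}
$$

Fix a closed hyperbolic disc $\Omega\subset\mathbb H$ of positive radius centred at $I_2$. Let $A,A'$ be independent and uniform on $\Omega$ with respect to hyperbolic area. Define $\Gamma(t)=\mathbb E\,\Phi(G(A,t))$.

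If $(\xi',\eta')$ is an independent copy of a bounded Hilbert-valued pair $(\xi,\eta)$, then
$$
\|\mathbb E\xi-\mathbb E\eta\|^2=\mathbb E\|\xi-\eta'\|^2-\tfrac12\mathbb E\|\xi-\xi'\|^2-\tfrac12\mathbb E\|\eta-\eta'\|^2 .
$$
Together with (A5), this gives, for $\tau>0$,
$$
\|\Gamma(t+\tau)-\Gamma(t)\|^2=\mathbb E\big[f(r+\max\{r,\tau\})-f(2r)\big]\le\mathbb P(r<\tau)\,\sup_{[0,2\tau]}f .
$$
The inequality holds because the integrand vanishes when $r\ge\tau$.

Now $\mathbb P(r<\tau)\le2\pi(\cosh\tau-1)/\operatorname{area}(\Omega)=O(\tau^2)$, and the supremum tends to $0$ with $\tau$. So $\|\Gamma(t+\tau)-\Gamma(t)\|=o(\tau)$ uniformly in $t$, and $\Gamma$ is constant. Shrinking $\Omega$ to its centre shows that $\Phi(G(I_2,t))$ does not depend on $t$. By (A5) with $r=0$, we have $f(|t|)=0$ for all $t$. Thus $F\equiv0$.

If $F\circ d_{\rm SR}$ is positive definite, then $F(0)-F\circ d_{\rm SR}$ has negative type by (F2), so $F$ is constant. Finally, if $c_{\rm neg}(d_{\rm SR})=1$, then $d_{\rm SR}$ is a pointwise limit of functions of negative type. It would then have negative type itself, contradicting the case $F(y)=y$. ∎

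## A3 From matrices to networks

**Lemma A7** (Linear networks realise the spectral ratio). *On every input manifold there are linear networks $\varphi^G$, $G\in\mathcal P_m$, such that*
$$
d_{\rm MSA}(\varphi^G,\varphi^{G'})=d_{\rm MSA,2}(\varphi^G,\varphi^{G'})=d_{\rm SR}(G,G').
$$

*Proof.* For each $p$, the Jacobian $J_\psi(p)$ has rank $m$. So $L\mapsto\det(LJ_\psi(p))$ is a nonzero polynomial on $\mathbb R^{m\times n_{\rm in}}$, and its zero set is Lebesgue null. By Fubini's theorem, there is one matrix $L$ for which $T(p)=LJ_\psi(p)$ is invertible at $\mu$-almost every $p$.

Set $\varphi^G(x)=G^{1/2}Lx$. Its pullback metric is $T(p)^\top G\,T(p)$. A common invertible congruence preserves generalised eigenvalues, so the pointwise spectral ratio equals $d_{\rm SR}(G,G')$ almost everywhere. ∎

*Proof of Theorem 2.4.*

*Part i).* The inequalities and the positive definiteness follow by integrating Theorem 2.3.

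For the embedding, split $\mathcal M$ into countably many measurable pieces, each contained in a chart. Every network then defines a measurable map $p\mapsto G^\varphi(p)\in\mathcal P_m$ almost everywhere.

Write $\delta(G,G')=\|\Phi(G)-\Phi(G')\|_{\mathcal H}$. The map $\Phi$ is bounded and continuous, so we may take the Hilbert space $\mathcal H$ to be real and separable. Such a space embeds linearly and isometrically in $L^1[0,1]$, by sending an orthonormal basis to independent centred Gaussians of $L^1$ norm one. Let $\Psi$ be the composition of $\Phi$ with this embedding. Then
$$
\varphi\longmapsto\Psi\circ G^\varphi\in L^1(\mu;L^1[0,1])=L^1(\mathcal M\times[0,1])
$$
realises $\delta_{\rm MSA}$ as an $L^1$ distance.

*Part ii).* The upper bound is part *i)*. The lower bound follows from Proposition A6, by restricting to the networks of Lemma A7. Both bounds equal $\sqrt{m/2}+O(m^{-1/2})$.

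*Part iii).* The map $\varphi\mapsto\Phi\circ G^\varphi\in L^2(\mu;\mathcal H)$ shows that $c_2(d_{\rm MSA,2})\le C_m$. Lemma A7 and Theorem 2.3 give equality.

For the last assertion, fix $q\ge1$. Choose smooth functions $\chi_1,\dots,\chi_q$ on $\mathbb R^{n_{\rm in}}$ with disjoint supports, such that no $d(\chi_j\circ\psi)$ vanishes identically. For $\varepsilon\in\{0,1\}^q$ and amplitudes $a_j>0$, let
$$
\varphi^\varepsilon(x)=\Big(x,\ \sum_j\varepsilon_ja_j\chi_j(x)\Big).
$$
Because the supports are disjoint,
$$
d_{\rm MSA}(\varphi^\varepsilon,\varphi^{\varepsilon'})=\sum_j|\varepsilon_j-\varepsilon_j'|\,\theta_j(a_j),
$$
where $\theta_j(a)$ is the MSA distance between $x\mapsto(x,0)$ and $x\mapsto(x,a\chi_j(x))$.

Each $\theta_j$ is continuous, with $\theta_j(0)=0$. It is positive for $a>0$, because a nonzero rank-one perturbation of a metric is not a rescaling when $m\ge2$. We can therefore choose the $a_j$ so that all $\theta_j(a_j)$ are equal and positive. The networks $\varphi^\varepsilon$ then form a scaled Hamming cube $\{0,1\}^q$, whose Euclidean distortion is $\sqrt q$ by Enflo's theorem [22]. As $q$ is arbitrary, $c_2(d_{\rm MSA})=\infty$. ∎

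*Proof of Theorem 2.5 for $d_{\rm MSA}$.* Restrict to the networks of Lemma A7 and apply A2.4. ∎

**Remark A8** (Immersions). The networks $\varphi^G$ may be degenerate on a null set. To avoid this, use $x\mapsto(G^{1/2}Lx,\ x/j)$, whose pullback metric is positive definite everywhere. As $j\to\infty$, the values of $d_{\rm MSA}$ and $d_{\rm MSA,2}$ between these networks tend to $d_{\rm SR}(G,G')$, by dominated convergence. By (F1), being Euclidean and having negative type both pass to pointwise limits along an ultrafilter. All the lower bounds, and Theorem 2.5, therefore hold when only immersions are admitted.
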